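# About the blow-up of optimal controls in the parabolic minimal crisis problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the heat equation in dimension $d$ with an unconstrained distributed control. The cost is the space-time volume of the *crisis* $\{y>0\}$, plus a quadratic control cost of weight $\nu$. We describe optimal solutions near a *recovery point*, i.e. an interior zero $(x_0,t_0)$ of the state such that $y>0$ in a backward neighborhood. There are two possibilities. Either the recovery is degenerate, which for $d\le4$ means flat to second order in space, or the control blows up like the square root of a logarithm, with an explicit constant. In the second case the safe region is asymptotic to $\{|\Pi(x-x_0)|^2\le 2k(t-t_0)\}$, where $\Pi$ is an orthogonal projection of rank $k\ge1$.

Suppose that the uncontrolled state has a recovery which is transverse in time and has a positive definite Hessian in space, and that $\nu$ is large. We prove that every optimal control then blows up, with $k=d$. We also show that the adjoint state of the Moreau-Yosida regularization diverges at a recovery point like $\sqrt{\log(1/\varepsilon)}$, and we compute the constant.

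**Keywords.** Optimal control, Time of crisis, Heat equation, Regularization, Free boundary.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ and $\Omega_T:=\Omega\times(0,T)$. We are interested in the controlled equation

$$\partial_ty-\Delta y=S+u\quad\text{in }\Omega_T,\tag{1.1}$$

with a given source $S$ and given initial and Dirichlet data. The state should take its values in $K:=(-\infty,0]$. When this cannot be achieved at a reasonable price, a natural substitute is to minimize

$$\int_{\Omega_T}\mathbb 1_{K^c}(y)\,dx\,dt+\frac\nu2\int_{\Omega_T}u^2\,dx\,dt.\tag{1.2}$$

The first term is the time of crisis of the point $x$, integrated over $\Omega$.

For ordinary differential equations, the time of crisis was introduced by Doyen and Saint-Pierre [10]. Bayen and Rapaport [5] smoothed it by means of the Moreau envelope. When the optimal trajectory crosses $\partial K$ transversally, they obtain a uniform bound on the regularized adjoint vectors, and from it their convergence to an adjoint with finite jumps. The same bound is the central issue in [3], where transversality is weakened. Second-order conditions are given in [4], and necessary conditions with no assumption on the crossings in [2, 12].

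Criteria of this type for linear parabolic equations go back to [6, 7]. The stationary version of (1.2) is the biharmonic free boundary problem of Dipierro, Karakhanyan and Valdinoci [9]. In the plane and for positive boundary data, Müller [11] proved that its minimizers are of class $C^2$, so the optimal control is continuous. These results suggest that a transverse crossing should also produce a bounded adjoint for (1.1)-(1.2).

We show that this is false in every dimension, and we determine what happens instead. Let $(x_0,t_0)$ be a point where the state comes back to $K$ from the interior of the crisis. Unless this return is degenerate, there is an orthogonal projection $\Pi$ of rank $k\ge1$ such that, as $\rho:=\max(|x|,|t|^{1/2})\to0$,

$$y(x_0+x,t_0+t)=\kappa_k\sqrt{\frac{\log(1/\rho)}{\nu}}\left(\frac{|\Pi x|^2}{2k}-t+o(\rho^2)\right),\qquad \kappa_k:=\left(\frac{2\,(k/2e)^{k/2}}{\Gamma(k/2)}\right)^{1/2},\tag{1.3}$$

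and the optimal control tends to $-\infty$. For $k=d$, the safe region opens asymptotically as a round ball of radius $\sqrt{2d(t-t_0)}$, whatever the data and the price of the control. For large $\nu$, this case does occur under an open transversality condition on the uncontrolled state. To our knowledge, these singularities have not been described before.

As in the stationary problems [8, 11], we write the state as the potential of a nonnegative measure. We then follow its quadratic part from one scale to the next, an idea used by Andersson, Shahgholian and Weiss [1] for an unstable obstacle problem. Optimality identifies the measure at each scale, without any prior regularity of the free boundary. This gives a perturbed differential equation on symmetric matrices. That equation has a Lyapunov function, namely the probability that a Gaussian quadratic form stays below its mean. We find its equilibria with a device taken from the study of such probabilities by Székely and Bakirov [13].

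Section 2 sets up the problem and its regularization. Section 3 derives the differential equation across scales. Section 4 studies this equation and ends with the main result, Theorem 4.1. In Section 5, we prove that blow-up occurs for expensive controls and compute its rate for the regularized problem. A potential estimate is postponed to the Appendix.

## 2 Background and problem statement

### 2.1 Main assumptions and existence of an optimal control

Set $L:=\partial_t-\Delta$ and $L^*:=-\partial_t-\Delta$. The symbols $\nabla$ and $D^2$ refer to the space variable. Let $y^0$ be the solution of (1.1) for $u=0$. The data enter only through $y^0$, and we assume:

(H1) $\Omega$ is a bounded open set of $\mathbb R^d$, $d\geq1$, with smooth boundary, and $T,\nu>0$.

(H2) $y^0\in C^\infty(\Omega_T)$.

For $u\in L^2(\Omega_T)$, the state is $y_u:=y^0+z_u$, where $Lz_u=u$ and $z_u$ vanishes on the parabolic boundary. Let

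$$\Theta_0:=\mathbb 1_{(0,\infty)},\qquad\Theta_\varepsilon(y):=1-e^{-\max(y,0)^2/2\varepsilon}\quad(\varepsilon>0).$$

The function $\Theta_\varepsilon$ is the regularization of [5] for our set $K$. For $\varepsilon\ge0$ we consider

$$\inf_{u\in L^2(\Omega_T)}\ \int_{\Omega_T}\Theta_\varepsilon(y_u)+\frac\nu2\int_{\Omega_T}u^2.\tag{TC$_\varepsilon$}$$

The original problem is $(\mathrm{TC}_0)$.

**Proposition 2.1.** *For each $\varepsilon\ge0$, problem $(\mathrm{TC}_\varepsilon)$ has a solution. Every solution satisfies $\nu\|u\|_{L^2}^2\le2|\Omega_T|$.*

*Proof.* A minimizing sequence has a weakly convergent subsequence. The map $u\mapsto z_u$ is compact in $L^2$, so we may assume that the states converge a.e. Since $\Theta_\varepsilon$ is lower semi-continuous, Fatou's Lemma shows that the weak limit is optimal. The bound follows by comparison with $u=0$. $\square$

Multiplying $y^0$ and $u$ by $\sqrt\nu$, and $\varepsilon$ by $\nu$, reduces the problem to $\nu=1$. **We take $\nu=1$, except in Theorems 4.1 and 5.1.** From now on, $u$ solves $(\mathrm{TC}_\varepsilon)$ and $y:=y_u$.

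### 2.2 Adjoint state and multiplier

For $X=(x,t)$ we write $\|X\|:=\max(|x|,|t|^{1/2})$ and $\delta_rX:=(rx,r^2t)$. We set $C_r(X):=\{Z\,;\ \|Z-X\|<r\}$ and $C_r:=C_r(0)$. The *adjoint state* is $p:=-u$, and the *multiplier* is the distribution $\mu:=L^*p$.

**Lemma 2.1.** *The multiplier is a nonnegative Radon measure. For all $\varphi\in C_c^\infty(\Omega_T)$,*

$$\int\varphi\,d\mu\le\int\big[\Theta_\varepsilon(y+\varphi)-\Theta_\varepsilon(y)\big]+\frac12\int\big[(\partial_t\varphi)^2+(\Delta\varphi)^2\big].\tag{2.1}$$

*Moreover $\mu(C_r(X))\le Cr^d$ whenever $C_{2r}(X)\subset\Omega_T$, with $C$ depending only on $d$. If $\varepsilon>0$, then $\mu$ has the density $\Theta_\varepsilon'(y)\le\varepsilon^{-1/2}$.*

*Proof.* The control $u+L\varphi$ produces the state $y+\varphi$. Comparing the two costs and using $\int\partial_t\varphi\,\Delta\varphi=0$ gives (2.1), with the left side read as a distribution.

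Take $\varphi=-\eta\zeta$ with $\zeta\ge0$ and let $\eta\downarrow0$. Since $\Theta_\varepsilon$ is nondecreasing, we get $\mu\ge0$. Next take $\varphi=r^2\zeta(\delta_{1/r}(\cdot-X))$, where $\zeta\in C_c^\infty(C_2)$ is nonnegative and equals $1$ on $C_1$. This gives $r^2\mu(C_r(X))\le Cr^{d+2}$. The last assertion is the Euler equation associated with (2.1). $\square$

Let $G$ be the heat kernel, extended by $0$ for $t\le0$, and define

$$\Phi(x,t):=-\frac12\int_0^\infty\big[\mathbb 1_{\{\tau>|t|\}}G(x,\tau)-\mathbb 1_{\{\tau>1\}}G(0,\tau)\big]d\tau .$$

This function is even and smooth away from the origin, and $\Phi\circ\delta_r-r^{2-d}\Phi$ is constant for each $r$. Its derivatives of parabolic order $j\ge1$ (with $\partial_t$ counting twice) are therefore homogeneous of degree $2-d-j$. One has

$$\partial_t\Phi=\tfrac12\operatorname{sign}(t)\,G(x,|t|),\qquad\Delta\Phi=\tfrac12G(x,|t|).\tag{2.2}$$

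Hence $L\Phi(X)=-G(-X)$, and $-\Phi$ is a fundamental solution of $L^*L=-\partial_t^2+\Delta^2$.

Fix $X_0$ and $R\le1$ with $C_{4R}(X_0)\subset\Omega_T$, and let $\bar\mu$ be the restriction of $\mu$ to $C_R(X_0)$. By Lemma 2.1, $\bar\mu(C_r(X))\le Cr^d$ for all $X$ and all $r$. Summing over dyadic shells, we get for $0<r<r'$

$$\int_{C_r(X)}\frac{d\bar\mu(Z)}{\|Z-X\|^{d-1}}\le Cr,\qquad\int_{C_{r'}(X)\setminus C_r(X)}\frac{d\bar\mu(Z)}{\|Z-X\|^{d}}\le C\Big(1+\log\frac{r'}r\Big),\qquad\int_{C_r(X)^c}\frac{d\bar\mu(Z)}{\|Z-X\|^{d+1}}\le\frac Cr.\tag{2.3}$$

We have $L^*L(y-y^0)=-\mu$, and $L^*L$ is hypoelliptic. So in $C_R(X_0)$

$$y=h+\Phi*\bar\mu,\qquad p(X)=L(y^0-h)(X)+\int G(Z-X)\,d\bar\mu(Z),\tag{2.4}$$

where $h$ is smooth and $L^*L(h-y^0)=0$. By (2.3), $y$ and $\nabla y$ are continuous. The second formula defines $p$ at every point, with values in $(-\infty,+\infty]$, independently of the chosen cylinder. We always use this representative of $p=-u$.

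When $\varepsilon=0$, the measure $\mu$ is carried by $\{y=0\}$. Indeed, the first integral on the right of (2.1) vanishes for small multiples of a function supported in $\{y\ne0\}$.

**Definition 2.1.** *A point $X_0=(x_0,t_0)\in\Omega_T$ is a* recovery point *if $y(X_0)=0$ and, for some $R>0$, $y>0$ in $C_R(X_0)\cap\{t<t_0\}$. It is an* onset point *if the same holds with $y<0$ in place of $y>0$.*

In both cases $x_0$ is a local extremum of $y(\cdot,t_0)$, so $\nabla y(X_0)=0$.

## 3 A differential equation across scales

In this section $\varepsilon\ge0$, and $X_0$ is a recovery or onset point, which we move to the origin. We choose $R$ so that both (2.4) and the sign condition of Definition 2.1 hold in $C_R$. Let $H\ge1$ bound the derivatives of $h$ of order at most three in $C_{R/2}$. Scales are written $r=e^{-s}$, and we set $e^{-s_0}:=\min(R/4,1/H)$.

### 3.1 The quadratic part of the state

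Define

$$y_r:=r^{-2}y\circ\delta_r,\qquad\mu_r(A):=r^{-d}\bar\mu(\delta_rA).$$

The measure $\mu_r$ satisfies the same growth bound as $\bar\mu$, hence (2.3). In $C_{R/r}$, the pair $(y_r,\mu_r)$ satisfies (2.1) with $\varepsilon/r^4$ in place of $\varepsilon$.

Fix $\chi\in C_c^\infty(C_2)$, equal to $1$ on $C_1$ and nonincreasing along each curve $\lambda\mapsto\delta_\lambda Z$. Put $\chi_r:=\chi\circ\delta_{1/r}$. With $Z=(z,\tau)$, let

$$P^\pm(s):=\int G(z,\pm\tau)(1-\chi_r)\,d\bar\mu,\qquad Q(s):=D^2h(0)+\int D^2\Phi\,(1-\chi_r)\,d\bar\mu,$$

$$M(s):=-\partial_th(0)+\int\partial_t\Phi\,(1-\chi_r)\,d\bar\mu .$$

By (2.2),

$$M=-\partial_th(0)+\tfrac12(P^+-P^-),\qquad\operatorname{tr}Q=\Delta h(0)+\tfrac12(P^++P^-).\tag{3.1}$$

The functions $P^\pm$ are nondecreasing, and $p(0)=+\infty$ if and only if $P^+$ is unbounded. If $\varepsilon=0$, then $\bar\mu$ is carried by $\{\tau\ge0\}$, and so $P^-=0$.

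The next lemma is proved in the Appendix.

**Lemma 3.1.** *Let $\ell\ge2$ and $r\le\min(R/2\ell,1/H)$. Write*

$$y_r(x,t)=\tfrac12Q(s)x\cdot x-M(s)\,t+w_r(x,t).$$

*Then, in $C_\ell$ and with $C$ depending only on $d$ and $\ell$,*

$$|w_r|+|\nabla w_r|\le C,\qquad|w_r(x,t)-w_r(x,t')|\le C|t-t'|^{4/5}.$$

### 3.2 Identification of the multiplier

When $M>0$, set $B:=Q/M$ and $\theta(x):=\frac12Bx\cdot x$. The quadratic part of $y_r$ vanishes on the graph $t=\theta(x)$. We now show that $\mu_r$ is close to $1/M$ times the lift of the Lebesgue measure to this graph. This plays the role of the jump condition in [5].

**Lemma 3.2.** *Suppose that $s\ge s_0$, $\varepsilon\le r^4$ and $M\ge1$. Then for $\varphi\in C_c^\infty(C_2)$,*

$$\int\varphi\,d\mu_r=\frac1M\int_{\mathbb R^d}\varphi(x,\theta(x))\,dx+O(M^{-3/2}),$$

*where the constant depends only on $d$ and $\varphi$.*

*Proof.* Let $\eta:=\pm M^{-3/2}$. Fix $|x|<2$ and a level $c\ge0$. Extend $w_r(x,\cdot)$ continuously by constants outside $(-4,4)$, and set $Y(t):=M(\theta(x)-t)+w_r(x,t)$. Choose $t_1$ with $Y(t_1)=c$. By Lemma 3.1,

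$$|t_1-\theta(x)|\le C(1+c)/M,\qquad|Y(t)-c+M(t-t_1)|\le C|t-t_1|^{4/5}.$$

Suppose that the indicators of $\{Y>c\}$ and $\{Y+\eta\varphi>c\}$ differ at $t$. Then $|Y(t)-c|\le C|\eta|$, so

$$M|t-t_1|\le CM^{-3/2}+C|t-t_1|^{4/5}.$$

It follows that $|t-t_1|\le C'M^{-5/2}$, and we may take $C'\ge\sup|\varphi|$. On this interval,

$$Y(t)-c=-M(t-t_1)+O(M^{-2}),\qquad\eta\varphi(x,t)=\eta\varphi(x,t_1)+O(M^{-4}).$$

Within the interval, the two sets thus agree with $\{t<t_1\}$ and $\{t<t_1+\eta\varphi(x,t_1)/M\}$ up to sets of measure $O(M^{-3})$. Replacing $t_1$ by $\theta(x)$ in $\varphi$, we obtain

$$\int\big[\mathbb 1_{\{y_r+\eta\varphi>c\}}-\mathbb 1_{\{y_r>c\}}\big]dt=\frac\eta M\varphi(x,\theta(x))+O\big((1+c)M^{-3}\big).$$

Since $\varepsilon/r^4\le1$, the function $\Theta_{\varepsilon/r^4}$ is the average of the functions $\mathbb 1_{(c,\infty)}$ under a probability measure on $[0,\infty)$ of mean at most $2$. We average in $c$, integrate in $x$, and apply (2.1) to $\eta\varphi$. This gives

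$$\eta\int\varphi\,d\mu_r\le\frac\eta M\int\varphi(x,\theta(x))\,dx+CM^{-3}.$$

The two signs of $\eta$ give the result. $\square$

Let $g(\lambda):=\frac12(2\pi)^{-d/2}\lambda^{-d/2-1}e^{-1/2\lambda}$ for $\lambda>0$, and $g(\lambda):=0$ otherwise. For a symmetric matrix $B$, define

$$I(B):=\int_{\mathbb S^{d-1}}g(B\omega\cdot\omega)\,\omega\otimes\omega\,d\omega,\qquad f(B):=\operatorname{tr}(BI(B)),$$

where $d\omega$ is the counting measure if $d=1$. Both functions are smooth. By reflection symmetry, $I(B)$ is diagonal in every orthonormal eigenbasis of $B$. Also $f(B)>0$ if $B\ge0$ and $B\ne0$.

**Proposition 3.1.** *Let the origin be a recovery point and let $\Lambda\ge2$. There is $M_\Lambda\geq1$, depending only on $d$ and $\Lambda$, with the following property. At every $s\ge s_0$ such that $\varepsilon\le r^4$, $M\ge M_\Lambda$ and $\Lambda^{-1}\le\operatorname{tr}B\le\Lambda$, one has*

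$$B\ge-\frac CM\mathrm{Id},\qquad\frac{d(M^2)}{ds}=2f(B)+O(M^{-1/2})\ge c>0.\tag{3.2}$$

*Moreover, in the variable $\sigma:=\log M$,*

$$\frac{dB}{d\sigma}=\frac{BI(B)}{f(B)}-B+O(e^{-\sigma/2}).\tag{3.3}$$

*All constants depend only on $d$ and $\Lambda$.*

*Proof.* Since $y_r(\cdot,0)\ge0$ on the unit ball, Lemma 3.1 gives $Q\ge-C\,\mathrm{Id}$. Hence $B$ is within $C/M$ of a fixed compact set of nonzero nonnegative matrices. In particular $f(B)\ge c$ if $M_\Lambda$ is large.

Let $\psi(Z):=-\frac{d}{d\lambda}\chi(\delta_\lambda Z)|_{\lambda=1}$. This function is supported in $C_2\setminus C_1$, and $\int_0^\infty\psi(\delta_\lambda Z)\frac{d\lambda}\lambda=1$ for $Z\ne0$. Let $N$ be smooth away from the origin and homogeneous of degree $-d$. Lemma 3.2 and polar coordinates give

$$\frac d{ds}\int N(1-\chi_r)\,d\bar\mu=\int N\psi\,d\mu_r=\frac1M\int_{\mathbb S^{d-1}}N(\omega,\theta(\omega))\,d\omega+O(M^{-3/2}).\tag{3.4}$$

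The last integral is a smooth function of $B$. We may therefore evaluate it as if $B\ge0$, at the price of an error $O(M^{-2})$ in (3.4).

For $|\omega|=1$ and $\lambda\ge0$, (2.2) yields

$$\partial_t\Phi(\omega,\lambda/2)=\lambda g(\lambda),\qquad\nabla\partial_t\Phi(\omega,\lambda/2)=-g(\lambda)\,\omega .$$

So for $N=\partial_t\Phi$ the integral equals $f(B)$.

For $N=D^2\Phi$, consider the function $x\mapsto(\partial_j\Phi)(x,\theta(x))$. It is homogeneous of degree $1-d$. By the divergence theorem on an annulus, each of its partial derivatives has zero integral over $\mathbb S^{d-1}$. This reads

$$\int_{\mathbb S^{d-1}}\partial_{ij}\Phi(\omega,\theta(\omega))\,d\omega=\int_{\mathbb S^{d-1}}(B\omega)_i\,\omega_j\,g(B\omega\cdot\omega)\,d\omega=(BI(B))_{ij}.$$

We have shown that

$$\frac{dM}{ds}=\frac{f(B)}M+O(M^{-3/2}),\qquad\frac{dQ}{ds}=\frac{BI(B)}M+O(M^{-3/2}).$$

The first equation gives (3.2). Since $dB/d\sigma=dQ/dM-B$, we also get (3.3). $\square$

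## 4 Behavior of optimal solutions at a recovery point

In this section $\varepsilon=0$.

### 4.1 Equilibria of the limit equation

Let $\Sigma:=\{B\ge0\,;\ \operatorname{tr}B=1\}$. Let $\mathcal G_k\subset\Sigma$ be the set of matrices $\Pi/k$, where $\Pi$ is an orthogonal projection of rank $k$. For $B\in\Sigma$, we denote by $\lambda_i$ and $I_i$ the diagonal entries of $B$ and $I(B)$ in an orthonormal eigenbasis of $B$. Thus $f(B)=\sum_i\lambda_iI_i$.

Let $\xi$ be a standard Gaussian vector and $W:=\sum_i\lambda_i\xi_i^2$. In polar coordinates one checks the following two facts.

- The density $q$ of $W$ is continuous on $(0,\infty)$, and $q(1)=f(B)$.
- The measure $A\mapsto\mathbb E[\xi_i^2\mathbb 1_{\{W\in A\}}]$ has a continuous density $q_i$ on $(0,\infty)$, and $q_i(1)=I_i>0$.

On $\mathcal G_k$, the variable $kW$ has the law $\chi_k^2$. Hence

$$2f(B)=\kappa_k^2\quad\text{for }B\in\mathcal G_k.\tag{4.1}$$

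We shall use Yamazato's theorem [14]: every self-decomposable law on $\mathbb R$ is unimodal. It applies to any finite sum of independent gamma variables.

**Lemma 4.1.** *Let $B\in\Sigma$, and let $\lambda_j$ be its smallest positive eigenvalue. Then $I_j\ge f(B)$. Equality implies that $B\in\mathcal G_k$ for some $k$.*

*Proof.* We only consider indices $i$ with $\lambda_i>0$. Let $E,E'$ be standard exponential variables, independent of each other and of $\xi$. Weighting by $\xi_i^2$ changes the law of $\xi_i^2$ from $\chi_1^2$ to $\chi_3^2$, so $q_i$ is the density of $W+2\lambda_iE$. Let $q_{ij}$ be the density of $W+2\lambda_iE+2\lambda_jE'$. On $(0,\infty)$ we have

$$q_j+2\lambda_jq_j'=q,\qquad q_{ij}+2\lambda_iq_{ij}'=q_j,\qquad q_{ij}+2\lambda_jq_{ij}'=q_i.\tag{4.2}$$

Assume that $I_j\le f(B)$. Then $q_j'(1)\ge0$. For small $\eta>0$, the function $e^{\eta v}q_j(v)$ is again proportional to the density of a sum of independent gamma variables, so it is unimodal. Its derivative at $1$ is positive, so it is nondecreasing on $(0,1]$. Letting $\eta\downarrow0$, we see that $q_j$ is nondecreasing on $(0,1]$. Therefore

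$$q_{ij}(1)=\int_0^1q_j(1-v)\,\frac{e^{-v/2\lambda_i}}{2\lambda_i}\,dv<q_j(1).$$

By (4.2), $q_{ij}'(1)>0$, and

$$I_i-I_j=2(\lambda_j-\lambda_i)\,q_{ij}'(1)\le0,$$

with strict inequality if $\lambda_i>\lambda_j$. It follows that $f(B)=\sum_i\lambda_iI_i\le I_j\le f(B)$. Hence $I_j=f(B)$, and all the positive eigenvalues are equal. $\square$

### 4.2 The case of an infinite adjoint

**Proposition 4.1.** *Let the origin be a recovery point with $p(0)=+\infty$. Then there are $k\in\{1,\dots,d\}$ and an orthogonal projection $\Pi$ of rank $k$ such that*

$$B(s)\to\Pi/k\quad\text{and}\quad M(s)\sim\kappa_k\sqrt s\qquad(s\to\infty).$$

*Proof.* Here $P^-=0$ and $P^+\to\infty$. By (3.1), $M\to\infty$ and $\operatorname{tr}Q-M$ is constant. So Proposition 3.1 applies for large $s$, and $\operatorname{dist}(B,\Sigma)=O(e^{-\sigma})$.

Define $F(B):=\mathbb P(B\xi\cdot\xi\le1)$ on symmetric matrices. In polar coordinates, $F(B)=\int_{\mathbb S^{d-1}}\Psi(B\omega\cdot\omega)\,d\omega$ with $\Psi'=-g$. Hence $F$ is smooth, with gradient $-I$. By (3.3),

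$$\frac d{d\sigma}F(B)=-\mathcal D(B)+O(e^{-\sigma/2}),\qquad\mathcal D(B):=\frac{\operatorname{tr}(BI(B)^2)}{f(B)}-f(B).$$

On $\Sigma$ we have

$$\mathcal D(B)=\frac1{f(B)}\sum_i\lambda_i\big(I_i-f(B)\big)^2\ge0.$$

Along our curve, $\mathcal D(B)\ge-Ce^{-\sigma}$, and $F$ is bounded. So $\sigma\mapsto\mathcal D(B)$ is integrable near $+\infty$. It is also Lipschitz, hence it tends to $0$.

By Lemma 4.1, every cluster point of $B$ lies in $\mathcal G_1\cup\dots\cup\mathcal G_d$. These sets are compact and disjoint, and $B$ is continuous. So $\operatorname{dist}(B,\mathcal G_k)\to0$ for a single $k$. The equivalent of $M$ now follows from (3.2) and (4.1).

It remains to show that the eigenspaces stop rotating. Near $\mathcal G_k$, let $\Pi(B)$ be the spectral projection associated with the eigenvalues larger than $1/2k$. It is a smooth function of $B$, and its derivative vanishes in every symmetric direction that commutes with $B$. The main term of (3.3) is such a direction. Hence $\frac d{d\sigma}\Pi(B)=O(e^{-\sigma/2})$, and $\Pi(B)$ converges to some $\Pi$. Thus $B\to\Pi/k$. $\square$

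**Proposition 4.2.** *Under the same assumptions, as $X\to0$,*

$$p(X)\ge(2\kappa_k+o(1))\sqrt{\log(1/\|X\|)}.$$

*Equality holds in each region $\{t\le-\eta|x|^2\}$ with $\eta>0$. If $k=d$, it holds without restriction on $X$.*

*Proof.* Write $X=\delta_r\hat X$ with $\|\hat X\|=1$. Outside $C_4$ we have $|G(Z-\hat X)-G(Z)|\le C\|Z\|^{-d-1}$. So (2.3) and (2.4) give

$$p(X)=P^+(s)+O(1)+\int_{C_4}G(Z-\hat X)\,d\mu_r(Z).$$

By (3.1), $P^+=2M+O(1)$. The last integral is nonnegative, which proves the inequality. It is bounded when $t\le-\eta|x|^2$, because $\mu_r$ is carried by $\{\tau\ge0\}$.

Now let $k=d$. By Lemma 3.1 and Proposition 4.1, $y_r/M\to|x|^2/2d-t$ and $\nabla y_r/M\to x/d$, uniformly on $C_2$. For small $r$, every zero $X'=(x',t')$ of $y_r$ in $C_{1/2}(\hat X)$ therefore satisfies $|x'|>1/2$. Moreover, the derivative of $y_r$ in the direction $x'/|x'|$ is at least $1$ on $C_{1/4}(X')$. For $\varrho\le1/8$ and $\alpha>0$, this gives

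$$|\{-\alpha<y_r\le0\}\cap C_{2\varrho}(X')|\le C\alpha\varrho^{d+1}.$$

Apply (2.1) to $\alpha$ times a cut-off function and let $\alpha\downarrow0$. We get $\mu_r(C_\varrho(X'))\le C\varrho^{d+1}$. Since $\mu_r$ is carried by the zeros of $y_r$, the same bound holds for $C_\varrho(\hat X)$ when $\varrho\le1/16$. As $G(Z)\le C\|Z\|^{-d}$, the last integral is bounded. $\square$

### 4.3 The case of a finite adjoint

**Proposition 4.3.**

(i) *Let the origin be a recovery point with $p(0)<\infty$. Then either $y(x,0)=o(|x|^2)$, or $d\ge5$ and $y(0,t)=o(|t|)$.*

(ii) *Let the origin be an onset point. Then $p(0)<\infty$. If moreover $\liminf_{t\downarrow0}y(0,t)/t>0$, then $y(x,0)=o(|x|^2)$.*

*Proof.* *Step 1: compactness.* Recall that $P^-=0$. In case (i), $\operatorname{tr}Q$ is bounded, and $Q\ge-C\,\mathrm{Id}$ by Lemma 3.1. In case (ii), the same lemma gives $Q\le C\,\mathrm{Id}$, so $P^+$ is bounded by (3.1), and $p(0)<\infty$.

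In both cases $Q$ is bounded, and $M$ and $\operatorname{tr}Q$ have finite limits $M_\infty$ and $b$. By Lemma 3.1, every sequence $r\to0$ has a subsequence along which $y_r\to Y$ locally uniformly and $\mu_r\to\mu_\infty$ vaguely. The measure $\mu_\infty$ is carried by $\{Y=0\}\cap\{\tau\ge0\}$.

For each $\ell$ we have $\int_{C_\ell}G\,d\mu_r=\int_{C_{\ell r}}G\,d\bar\mu\to0$, so $\mu_\infty$ is in fact carried by $\{\tau=0\}$. By the growth bound, it has a bounded density $m\ge0$ on this hyperplane.

*Step 2: the limit equation.* Let $N$ be $\Delta\Phi$ or $\partial_t\Phi$, and let $\varphi\in C_c^\infty(\mathbb R^{d+1})$. The function

$$Z\mapsto\int\varphi(X)N(X-Z)\,dX-N(-Z)(1-\chi(Z))\int\varphi$$

is continuous, and is $O(\|Z\|^{-d-1})$ at infinity. By (2.3), its integral against $\mu_r$ converges to its integral against $\mu_\infty$. By (2.2), its second term vanishes on $\{\tau=0\}$. We deduce from (2.4) that

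$$\Delta Y=b+\tfrac12e^{|t|\Delta}m,\qquad\partial_tY=-M_\infty+\tfrac12\operatorname{sign}(t)\,e^{|t|\Delta}m.\tag{4.3}$$

Letting $t\to0$, we see that $v:=Y(\cdot,0)$ satisfies $\Delta v=b+m/2$. In particular $v\in H^2_{loc}$, so $\Delta v=0$ a.e. on $\{v=0\}$. Since $m=0$ a.e. on $\{v\neq0\}$, we obtain

$$\Delta v=b\,\mathbb 1_{\{v\ne0\}},\qquad m=-2b\,\mathbb 1_{\{v=0\}}.\tag{4.4}$$

*Step 3: optimality in the limit.* Apply (2.1) to $-\varphi$ with $\varphi\ge0$. Fatou's Lemma gives

$$|\{0<Y<\varphi\}|\le\int\varphi\,d\mu_\infty+\frac12\int\big[(\partial_t\varphi)^2+(\Delta\varphi)^2\big].\tag{4.5}$$

We claim that $Y$ cannot take both signs in a convex open set $O$ with $\mu_\infty(O)=0$. In such a set $L^*LY=0$, so $Y$ is smooth. If it took both signs, there would be a compact tube of parallel segments in $O$ joining a region where $Y>c>0$ to one where $Y<0$. For small $\alpha>0$, the set $\{0<Y<\alpha\}$ would have measure at least $c'\alpha$ in this tube. This contradicts (4.5) for $\varphi=\alpha\zeta$, where $\zeta\in C_c^\infty(O)$ equals $1$ on the tube.

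*Step 4: conclusion.* In case (ii), the extra assumption gives $Y(0,t)>0$ for $t>0$. By Step 3, $Y\ge0$ in $\{t>0\}$, so $v\ge0$. Since also $v\le0$, every limit $v$ vanishes. This proves (ii).

In case (i), $v\ge0$ and $v(0)=0$. If $b\le0$, then $v$ is superharmonic by (4.4), so $v=0$. As $b$ does not depend on the subsequence, we get $y(x,0)=o(|x|^2)$.

If $b>0$, then (4.4) and $m\ge0$ imply that $m=0$ and that $\{v=0\}$ is negligible. By (4.3), $Y=v(x)-M_\infty t$, and Step 3 forces $M_\infty=0$. Hence $y(0,t)=o(|t|)$.

It remains to exclude $b>0$ when $d\le4$. Use (4.5) with $\varphi=\zeta(x)\zeta_0(t/\ell)$, where $\zeta_0$ is a fixed cut-off function. Dividing by $\ell$ and letting $\ell\to\infty$, we get

$$|\{0<v<\zeta\}|\le C\int_{\mathbb R^d}(\Delta\zeta)^2\quad\text{for all nonnegative }\zeta\in C_c^\infty(\mathbb R^d).$$

For $d\le4$, the right side can be made arbitrarily small while $\zeta=1$ on the unit ball. One dilates a fixed cut-off function if $d\le3$, and takes a cut-off function of $(\log|x|)/n$ with $n\to\infty$ if $d=4$. The left side stays bounded below by a positive number, a contradiction. $\square$

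Lemma 3.1 and Propositions 4.1, 4.2 and 4.3(i) give our main result, which we state for arbitrary $\nu$.

**Theorem 4.1.** *Assume (H1)-(H2). Let $u$ be a solution of $(\mathrm{TC}_0)$, $y$ its state, and $X_0=(x_0,t_0)$ a recovery point. Then exactly one of the following holds.*

(i) ***Blow-up.*** *One has $u(X_0)=-\infty$, and the expansion (1.3) holds for some orthogonal projection $\Pi$ of rank $k\in\{1,\dots,d\}$. Moreover, as $X=(x,t)\to0$,*

$$u(X_0+X)\le-(2\kappa_k+o(1))\sqrt{\nu^{-1}\log(1/\|X\|)}.$$

*Equality holds in each region $\{t\le-\eta|x|^2\}$ with $\eta>0$, and without restriction if $k=d$.*

(ii) ***Degenerate recovery.*** *The value $u(X_0)$ is finite. Moreover, either $y(x_0+x,t_0)=o(|x|^2)$, or $d\ge5$ and $y(x_0,t_0+t)=o(|t|)$.*

**Remark 4.1.** (a) Suppose that $k=d$, and let $0<\eta<2d$. In a neighborhood of $X_0$, (1.3) gives

$$\{|x-x_0|^2\le(2d-\eta)(t-t_0)\}\subset\{y\le0\}\subset\{|x-x_0|^2\le(2d+\eta)(t-t_0)\}.$$

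(b) The statements about $y$ use only (2.1) and the smoothness of $L^*Ly+\mu$. Both are invariant under $t\mapsto-t$. The same alternative for $y$, with time reversed, therefore holds at a zero after which $y$ is locally positive, such as the point where a safe pocket collapses.

## 5 Blow-up for expensive controls and for the regularized problem

We now give a condition on the data under which the first alternative occurs. It is the natural counterpart of the transverse condition of [5].

(H') There is a point $X_*=(x_*,t_*)\in\Omega_T$ at which $y^0=0$, $\nabla y^0=0$, $\partial_ty^0<0$, and $D^2y^0$ is positive definite.

By the implicit function theorem, (H') is stable under small $C^2$ perturbations of $y^0$. It holds for instance if $y^0=1+|x|^2-t$, $0\in\Omega$ and $T>1$.

**Theorem 5.1.** *Assume (H1), (H2) and (H'), and let $\mathcal V$ be a neighborhood of $X_*$. There is $\nu_0$ such that the following holds for each fixed $\nu\ge\nu_0$. For $\varepsilon\ge0$, let $u_\varepsilon$ be any solution of $(\mathrm{TC}_\varepsilon)$. Then its state has a recovery point $X_\varepsilon\in\mathcal V$ with these properties.*

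(i) *For $\varepsilon=0$, alternative (i) of Theorem 4.1 holds at this point, with $k=d$. In particular, no optimal control is bounded.*

(ii) *As $\varepsilon\downarrow0$,*

$$u_\varepsilon(X_\varepsilon)\sim-\kappa_d\sqrt{\nu^{-1}\log(1/\varepsilon)}.$$

*Proof.* We normalize as in Section 2.1. The uncontrolled state becomes $\sqrt\nu\,y^0$, and $\varepsilon$ becomes $\nu\varepsilon$, which we denote again by $\varepsilon$. All estimates below are uniform in $\varepsilon$ and in the choice of the minimizer.

*Step 1: existence of a recovery point.* By Proposition 2.1, $y-\sqrt\nu\,y^0$ is bounded in $L^2$ independently of $\nu$. Use (2.3), (2.4) and interior estimates for $L^*L$ on any fixed cylinder. They show that $h-\sqrt\nu\,y^0$ and its derivatives are bounded on the half cylinder, independently of $\nu$. In particular, $y/\sqrt\nu\to y^0$ locally uniformly as $\nu\to\infty$.

Choose a small closed cylinder $\mathcal C$ centered at $X_*$ such that $y^0>0$ in $(\mathcal C\cap\{t\le t_*\})\setminus\{X_*\}$, and $y^0(x_*,t)<0$ for $t>t_*$ in $\mathcal C$. For large $\nu$, let $X_\varepsilon$ be a point of $\mathcal C\cap\{y\le0\}$ with the smallest time coordinate. Then $X_\varepsilon\to X_*$ as $\nu\to\infty$. So $X_\varepsilon$ is a recovery point, with a radius $R$ independent of $\nu$.

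We apply Section 3 at $X_\varepsilon$, with $H=C\sqrt\nu$. Then $s_0=O(\log\nu)$, and by (2.3) the integrals in the definitions of $M(s_0)$ and $Q(s_0)$ are $O(\log\nu)$. Hence, as $\nu\to\infty$,

$$M(s_0)\sim\sqrt\nu\,|\partial_ty^0(X_*)|,\qquad B(s_0)\to B_*:=\frac{D^2y^0(X_*)}{|\partial_ty^0(X_*)|}>0 .$$

*Step 2: the trace.* Let $\bar s:=\frac14\log(1/\varepsilon)$, with $\bar s=+\infty$ if $\varepsilon=0$. For (i) and (ii) we may assume that $\bar s>s_0$. Fix $\Lambda$ such that $1$ and $\operatorname{tr}B_*$ belong to $(2/\Lambda,\Lambda/2)$, and put $\sigma_0:=\log M(s_0)$.

As long as $s<\bar s$ and $\operatorname{tr}B\in[1/\Lambda,\Lambda]$, Proposition 3.1 applies and $M$ increases. The trace of (3.3) reads $\frac{d}{d\sigma}\operatorname{tr}B=1-\operatorname{tr}B+O(e^{-\sigma/2})$, so

$$\operatorname{tr}B-1=(\operatorname{tr}B(s_0)-1)\,e^{-(\sigma-\sigma_0)}+O(e^{-\sigma/2}).\tag{5.1}$$

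For large $\nu$, the trace thus cannot leave $[1/\Lambda,\Lambda]$. So (3.2), (3.3) and (5.1) hold on all of $[s_0,\bar s)$.

*Step 3: the smallest eigenvalue.* Let $\hat B:=B/\operatorname{tr}B$. By (3.3),

$$\frac{d\hat B}{d\sigma}=\hat B\left(\frac{I(B)}{f(B)}-\frac{\mathrm{Id}}{\operatorname{tr}B}\right)+O(e^{-\sigma/2}).$$

Let $\lambda$ be the smallest eigenvalue of $\hat B$. It is a Lipschitz function of $\sigma$. As long as $\lambda>0$, we have a.e.

$$\frac{d\lambda}{d\sigma}\ge\lambda\big(\beta-C|\operatorname{tr}B-1|\big)-Ce^{-\sigma/2},\qquad\beta:=\frac{I(\hat B)\omega\cdot\omega}{f(\hat B)}-1,\tag{5.2}$$

where $\omega$ is a unit eigenvector for $\lambda$. By Lemma 4.1, $\beta\ge0$. By (5.1), $\int|\operatorname{tr}B-1|\,d\sigma\le C$. Gronwall's Lemma gives

$$\lambda\ge c\,\lambda(\sigma_0)-Ce^{-\sigma_0/2}.$$

We choose $\nu_0$ so large that the right side exceeds a constant $c_1>0$, and we now fix $\nu\ge\nu_0$.

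Let $\eta>0$. By Lemma 4.1 and compactness, $\beta$ has a positive lower bound when $c_1\le\lambda\le1/d-\eta$. By (5.1) and (5.2), so does $d\lambda/d\sigma$ in this range, once $\sigma$ is large. Since $M^2\ge c(s-s_0)$, there is $s_\eta$, independent of $\varepsilon$, such that $\lambda\ge1/d-\eta$ on $[s_\eta,\bar s)$. Together with (5.1), (3.2) and (4.1), this gives

$$B(s)\to\mathrm{Id}/d,\qquad M(s)\sim\kappa_d\sqrt s\qquad(s\to\infty,\ s\le\bar s),\tag{5.3}$$

uniformly in $\varepsilon$.

*Step 4: conclusion.* By (3.1) and (5.3),

$$P^+=M+\operatorname{tr}Q+O(1)\sim2\kappa_d\sqrt s .$$

If $\varepsilon=0$, the adjoint is therefore infinite at the recovery point, and (5.3) shows that $k=d$. This proves (i).

If $\varepsilon>0$, take $r=\varepsilon^{1/4}$. Lemma 2.1 gives $\int G\chi_r\,d\bar\mu\le4r^2\varepsilon^{-1/2}=4$. By (2.4),

$$p(X_\varepsilon)=P^+(\bar s)+O(1)\sim\kappa_d\sqrt{\log(1/\varepsilon)}.$$

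Returning to the original variables proves (ii). $\square$

## 6 Conclusions and Perspectives

For ordinary differential equations, a transverse return to $K$ costs the adjoint a finite jump. For the heat equation, the different points of the recovery front all act on the adjoint at its vertex. Unless the recovery is degenerate, their contributions have an infinite sum. They also reshape the front, until its geometry depends only on a projection. In the setting of Theorem 5.1, the uniform bound on the regularized adjoints used in [3, 5] therefore fails, at an explicit rate.

Several questions remain open. We have not shown that the degenerate alternative of Theorem 4.1 is exceptional for every $\nu$. We have not treated saddle points of the state, where two safe regions merge and both $P^+$ and $P^-$ may diverge. Finally, Proposition 4.3(ii) shows that a transverse onset is flat, but does not give the shape of the front there.

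## 7 Appendix

We prove Lemma 3.1. For a function $F$ of $X=(x,t)$, set

$$\mathcal T_1F:=F(0)+\nabla F(0)\cdot x,\qquad\mathcal T_2F:=\mathcal T_1F+\partial_tF(0)\,t+\tfrac12D^2F(0)x\cdot x .$$

Let $\Phi_Z:=\Phi(\cdot-Z)$. We have $\mathcal T_1y=0$, the kernel $D^2\Phi$ is even, and $\partial_t\Phi$ is odd. So (2.4) and the scaling of $\Phi$ give

$$w_r=r^{-2}(h-\mathcal T_2h)\circ\delta_r+\int\Big[\chi(Z)(\Phi_Z-\mathcal T_1\Phi_Z)+(1-\chi(Z))(\Phi_Z-\mathcal T_2\Phi_Z)\Big]d\mu_r(Z).$$

All constants below depend only on $d$ and $\ell$. By Taylor's formula, the first term and its first derivatives in $(x,t)$ are bounded on $C_\ell$ by $CHr\le C$.

For $\|Z\|\ge4\ell$, the integrand and its first derivatives in $(x,t)$ are bounded on $C_\ell$ by $C\|Z\|^{-d-1}$. Indeed, the Taylor remainders involve only derivatives of $\Phi$ of parabolic order at least three. By (2.3), this part of the integral is bounded in $C^1(C_\ell)$.

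For $\|Z\|<4\ell$, the terms $\chi\,\mathcal T_1\Phi_Z$ and $(1-\chi)\mathcal T_2\Phi_Z$ integrate to polynomials with bounded coefficients. This follows from (2.3), because $|\Phi|+|\nabla\Phi|\le C\|\cdot\|^{1-d}$ on bounded sets and $1-\chi$ vanishes on $C_1$.

We are left with

$$U(X):=\int_{C_{4\ell}}\Phi(X-Z)\,d\mu_r(Z).$$

The same estimate gives $|U|+|\nabla U|\le C$ on $C_\ell$. Let $X=(x,t)$ and $X'=(x,t')$ belong to $C_\ell$. We may assume that $0<\varrho:=|t-t'|^{1/2}\le1$. We split the integral giving $U(X)-U(X')$ into two parts.

- On $C_{2\varrho}(X)$, we rescale by $\delta_{1/\varrho}$ around $X$. The additive constant in the scaling of $\Phi$ cancels in the difference, and the rescaled measure still satisfies (2.3). This part is at most $C\varrho^2$.
- Outside $C_{2\varrho}(X)$, we have $|\Phi(X-Z)-\Phi(X'-Z)|\le C\varrho^2\|Z-X\|^{-d}$. By (2.3), this part is at most $C\varrho^2(1+\log(1/\varrho))$.

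Hence $|U(X)-U(X')|\le C\varrho^{8/5}=C|t-t'|^{4/5}$, and the lemma follows. $\square$
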